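# Are Time Effects Free? Minimax Rates for Heterogeneous Responses in Micro Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Time effects can be removed from the outcome of a panel regression, but they still determine which states the panel visits. This paper shows that they can therefore limit the precision of nonparametric heterogeneous responses, even if they are observed and the dynamic model is correct. In the model of Ablay, Xu and Wang (2026), with Gaussian effects and errors and a bounded shock, we find the minimax convergence exponent for every polynomial relation between $N$ and $T$. Up to subpolynomial factors, the rate is the slower of $(NT)^{-r/(2r+m)}$ and $(NT)^{-\kappa/2}$. Here $r$ is the smoothness, $m$ is the state dimension, and $\kappa$ is an explicit function of $\log N/\log T$ and of the variance shares of the unit and time effects. The first rate is attainable for all panel shapes if and only if neither share exceeds $m/(2r+m)$. A new panel VAR estimator attains the minimax exponent without the growth restrictions of the existing theory. With fat-tailed time effects of arbitrarily small variance, no estimator improves on the local projection rate $T^{-1/2}$ by a power of $T$.

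## 1. Introduction

The response of a firm to a monetary shock may depend nonlinearly on its leverage or liquidity. Estimating that dependence requires observations throughout the range of states that firms occupy. A panel of $N$ firms and $T$ periods appears to supply $NT$ of them.

Ablay, Xu and Wang (2026), henceforth AXW, study an $r$-smooth exposure function of an $m$-dimensional state, and integrate estimation error over the stationary distribution of the state. Their panel local projection (LP) has error of order $T^{-1/2}+(NT)^{-r/(2r+m)}$. Their panel vector autoregression (VAR) has error of order $(NT)^{-r/(2r+m)}$, provided that $N=o(T^2)$, that $N=o(T^{r/m-1/2})$, and that high-level bounds on the design hold. Aggregate disturbances that move all firms equally are absorbed by time effects and appear in neither rate.

We ask whether these disturbances are really costless. They shift the whole cross section, and the sample contains only $T$ such shifts. Additional firms fill in the distribution around the aggregate conditions that occurred. They say much less about states that are typical of conditions that did not occur.

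Our first contribution is to measure this cost. Write $q=2r/(2r+m)$. Let $\omega_a$ and $\omega_b$ be the shares of the Gaussian variance of the state due to unit effects and time effects, and let $\tan^2\phi=\lim\log N/\log T$. We show that the minimax squared error is

$$
(NT)^{-\min\{q,\kappa\}+o(1)},\qquad 
\kappa=\cos^2\Big(\max\big\{0,\ \phi-\arccos\sqrt{\omega_b},\ \arcsin\sqrt{\omega_a}-\phi\big\}\Big). \tag{1}
$$

When $\kappa>q$, the order is exactly $(NT)^{-q}$. The lower bound holds even for an econometrician who observes all unit and time effects, so no bias correction can avoid it.

Our second contribution is an estimator that attains (1) without knowing the shares. It allows $N$ to be any power of $T$, and its guarantees follow from primitive assumptions. On each fixed bounded set of states, its squared error is of order $(NT)^{-q}$ whatever the shares. The growth restrictions of AXW are therefore not intrinsic to the problem. The real restriction concerns the variance shares.

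Third, we consider time effects with exponential or power tails. The error of every estimator is then at least $T^{-1/2-o(1)}$, however small the variance of the time effects. Correct specification of the dynamics brings no polynomial gain over the LP rate in this case. Table 1 collects the results.

**Table 1. Minimax rates under a correctly specified dynamic model**

| Loss | Time effects | Rate | Bounds proved |
|---|---|---|---|
| Bounded set of states | Gaussian | $(NT)^{-r/(2r+m)}$ | Upper and lower |
| Stationary distribution | Gaussian, $\kappa>q$ | $(NT)^{-r/(2r+m)}$ | Upper and lower |
| Stationary distribution | Gaussian, $\kappa\le q$ | $(NT)^{-\kappa/2+o(1)}$ | Upper and lower |
| Stationary distribution | Fat-tailed | $T^{-1/2-o(1)}+(NT)^{-r/(2r+m)}$ | Lower |

Three bodies of work are relevant. The first concerns micro responses to aggregate shocks. Almuzara and Sancibrián (2024), David et al. (2026) and AXW explain how an aggregate component in the regression error limits the value of a large cross section. David et al. show that it can make the rate of a sieve LP vary across states. In our setting the regression error is purely idiosyncratic, and the limit comes from the regressors.

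The second is nonparametric regression. Lee (2014) and Su and Lu (2013) treat dynamic panels with unit effects. For independent observations, the rate of Stone (1982) survives unbounded regressors under a moment condition (Kohler, Krzyżak and Walk, 2009), so unboundedness alone does not explain (1). We borrow the description of accuracy by a local sample size from work such as Schmidt-Hieber and Zamolodtchikov (2024).

The third is the generalized random energy model of Derrida (1985) and its nonhierarchical version due to Bolthausen and Kistler (2006). The rule we use to count visits to a state is theirs, adapted to vector-valued and serially dependent data. Its consequences for estimation appear to be new.

*Outline.* Section 2 explains the mechanism with one state variable. Section 3 presents the estimator and the minimax rate. Section 4 treats fat tails, and Section 5 concludes. The appendices contain the assumptions and proofs.

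## 2. A scalar example

This section is informal. The rates it arrives at are special cases of Theorems 1 and 2.

### 2.1 A scalar dynamic panel

Let

$$
y_{it}=\alpha_i+\lambda_t+\rho y_{i,t-1}+\mu(y_{i,t-1})\varepsilon_t+u_{it},\qquad |\rho|<1 .
$$

The unit effects $\alpha_i$, the observed shock $\varepsilon_t$ and the exposure function $\mu$ are bounded. The time effects $\lambda_t$ and errors $u_{it}$ are independent centered normal variables. Put $\omega=\operatorname{Var}\lambda_t/(\operatorname{Var}\lambda_t+\operatorname{Var}u_{it})$ and $N=T^\gamma$. After rescaling, and up to a bounded term, the state is the sum of a common $N(0,\omega)$ component and an idiosyncratic $N(0,1-\omega)$ component.

### 2.2 The states that the panel visits

The largest common component in the sample is about $\sqrt{2\omega\log T}$. At that date, the largest idiosyncratic component is about $\sqrt{2(1-\omega)\log N}$. If $\gamma>(1-\omega)/\omega$, their sum is approximately the largest state observed. It is smaller than $\sqrt{2\log NT}$, which $NT$ independent draws would reach. The stationary probability beyond it is approximately

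$$
T^{-\left(\sqrt\omega+\sqrt{\gamma(1-\omega)}\right)^2}. \tag{2}
$$

A smooth bump of fixed height can be added to $\mu$ just beyond this point without leaving a trace in the data. Thus (2) is a floor on the squared error. It approaches $T^{-1}$ as $\omega\to1$.

### 2.3 When the floor binds

The usual squared error is $T^{-q(1+\gamma)}$. If $\omega\le1-q$, it exceeds the floor for every $\gamma$. Otherwise the floor takes over at

$$
\gamma^*=\tan^2\big(\arccos\sqrt\omega+\arccos\sqrt q\big).
$$

For $r=2$, a share of at most one fifth never slows the rate. Shares of $0.5$, $0.8$ and $0.9$ give $\gamma^*=9$, $16/9$ and $1$.

As an illustration, take the 196 months of AXW's application and a hypothetical million firms, so that $\gamma\approx2.6$. This violates both of their growth restrictions. At this $\gamma$ the usual rate is nevertheless attainable for every $\omega$ below about $0.72$.

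## 3. Gaussian unit and time effects

### 3.1 A vector dynamic panel

The nonparametric model of AXW is

$$
A(L)y_{it}=\alpha_i+\lambda_t+\mu(y_{i,t-1})\varepsilon_t+u_{it},\qquad y_{it}\in\mathbb R^m, \tag{3}
$$

with $A(L)=I_m-\sum_{l=1}^pA_lL^l$. We observe $y_{it}$ for $i\le N$ and $1-p\le t\le T$, together with $\varepsilon_1,\dots,\varepsilon_T$. Write $n=NT$, $\mathsf A=(A_1,\dots,A_p)$ and $A(L)^{-1}=\sum_{l\ge0}\Psi_lL^l$, and let $Y_{i,t-1}$ stack the $p$ lags. The heterogeneous response and the squared norm are

$$
\theta_h(y,y')=e_1^\top\Psi_h\{\mu(y)-\mu(y')\},\qquad 
\|\theta\|^2=\iint\theta(y,y')^2\,dF_y(y)\,dF_y(y'),
$$

where $e_1$ selects the outcome and $F_y$ is the stationary law of the state.

Appendix A.1 states the assumptions. The errors are Gaussian and the shock is bounded. Each effect is the sum of a Gaussian part, which may be degenerate, and a bounded part. Time effects may be serially dependent, and their bounded part may respond to the shock. The function $\mu$ lies in a Hölder ball $\mathcal H$ of order $r$. We write $\mathcal H_0$ for the members of $\mathcal H$ for which (3) has a causal stationary solution.

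Inverting $A(L)$ gives

$$
y_{it}=a_i+b_t+v_{it}+\varrho_{it}. \tag{4}
$$

Here $a_i$, $b_t$ and $v_{it}$ are independent and result from applying $A(L)^{-1}$ to the Gaussian part of $\alpha_i$, the Gaussian part of $\lambda_t$, and $u_{it}$. The remainder $\varrho_{it}$ is bounded uniformly in $\mu$. Denote the three covariance matrices by $\Sigma_a,\Sigma_b,\Sigma_v$ and their sum by $\Sigma$. The shares in (1) are the largest eigenvalues

$$
\omega_a=\lambda_{\max}(\Sigma^{-1}\Sigma_a),\qquad \omega_b=\lambda_{\max}(\Sigma^{-1}\Sigma_b).
$$

We let $\log N/\log T\to\gamma\in(0,\infty)$ and set $\phi=\arctan\sqrt\gamma$. If both effects are bounded, the shares are zero and $\kappa=1$.

### 3.2 A paired panel VAR

Let pair $j\le\lfloor N/2\rfloor$ consist of units $2j-1$ and $2j$, and let a tilde denote the first unit minus the second. Put $X_{jt}=(y_{2j-1,t-1},y_{2j,t-1})$ and $\Delta f(y,y')=f(y)-f(y')$. Differencing removes the time effects:

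$$
\tilde y_{jt}=\tilde\alpha_j+\mathsf A\tilde Y_{j,t-1}+\varepsilon_t\Delta\mu(X_{jt})+\tilde u_{jt}.
$$

Define unit cubes $D_z=z+[-\frac12,\frac12)^m$ for $z\in\mathbb Z^m$, and $Q_k=D_z\times D_{z'}$ for $k=(z,z')$.

The estimator has $J$ rounds. Divide the sample into $2J$ successive blocks of length $\ell=\lfloor T/(2J)\rfloor-1$, leaving one period between blocks. Each round uses the next two blocks, $I$ and then $I'$, and the estimate $\bar\mu$ from the previous round. Initially $\bar\mu=0$. Put $R_{jt}=\tilde y_{jt}-\varepsilon_t\Delta\bar\mu(X_{jt})$.

1. *Lag coefficients.* Using the instruments of Anderson and Hsiao (1982), let $\hat{\mathsf A}$ solve
$$
\sum_j\sum_{t\in I}\big\{R_{j,t+1}-R_{jt}-\hat{\mathsf A}(\tilde Y_{jt}-\tilde Y_{j,t-1})\big\}\tilde Y_{j,t-1}^\top=0 .
$$
Set $\hat{\mathsf A}=0$ if the system is singular.

2. *Unit effects.* Using forward means as in Arellano and Bover (1995), set
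$$
\hat\alpha_j=\ell^{-1}\sum_{s\in I'}(R_{js}-\hat{\mathsf A}\tilde Y_{j,s-1}),\qquad W_{jt}=\tilde y_{jt}-\hat{\mathsf A}\tilde Y_{j,t-1}-\hat\alpha_j .
$$

3. *Exposure function.* Let $\sum_{(k)}$ run over the $(j,t)$ with $t\in I$ and $X_{jt}\in Q_k$, and let $n_k$ be their number. Choose
$$
\hat\mu\in\arg\min_{f\in\mathcal H}\sum_{k:\,n_k\ge1}\pi_k\sum_{(k)}|W_{jt}-\varepsilon_t\Delta f(X_{jt})|^2,\qquad \pi_k=e^{-|k|}n_k^{q-1}.
$$

The last step minimizes a continuous convex criterion over a set that is compact under locally uniform convergence, so a measurable minimizer exists. After round $J$, compute $\hat\Psi_h$ from $\hat{\mathsf A}$ and report $\hat\theta_h=e_1^\top\hat\Psi_h\Delta\hat\mu$.

The weights make the fit accurate on each cube relative to the data in that cube. The rounds remove the contamination from estimated unit effects. An error in $\bar\mu$ reaches $\hat\alpha_j$ only after multiplication by later, unpredictable shocks, so its squared effect shrinks by a factor of nearly $T$ in each round.

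**Theorem 1 (Rates of the paired panel VAR).** *Let Assumptions A.1–A.3 hold, and fix $h\ge0$ and an integer $J>q(1+\gamma)$. The following bounds hold uniformly over $\mu\in\mathcal H_0$.*

*(a) For each bounded Borel set $S\subset\mathbb R^m$, $\ \|(\hat\theta_h-\theta_h)1_{S\times S}\|^2=O_p(n^{-q})$.*

*(b) If $\kappa>q$, then $\|\hat\theta_h-\theta_h\|^2=O_p(n^{-q})$. If $\kappa\le q$, then $\|\hat\theta_h-\theta_h\|^2=O_p(n^{-\kappa+\epsilon})$ for every $\epsilon>0$.*

Appendix A.4 contains the proof. The main difficulty is that the data compare only states observed at the same date. The proof links each state to the center of the distribution by a short chain of such comparisons. Each link has essentially as many observations as the state itself, or more.

### 3.3 The minimax rate

**Theorem 2 (Lower bound).** *Let Assumptions A.1–A.3 hold and let $e_1^\top\Psi_h\ne0$. There is $c>0$ such that, for every $\epsilon>0$,*

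$$
\liminf_{N,T\to\infty}\ \inf_{\hat\theta}\ \sup_{\mu\in\mathcal H_0}\ \mathbb P_\mu\Big(\|\hat\theta-\theta_h\|^2\ge c\max\{n^{-q},n^{-\kappa-\epsilon}\}\Big)>0 .
$$

*The infimum includes estimators that know $A(L)$, the innovation laws and all realized unit and time effects. A lower bound of order $n^{-q}$ also holds for the loss in Theorem 1(a) whenever $S$ has nonempty interior.*

Appendix B.2 contains the proof. Theorems 1 and 2 together establish (1).

**Corollary 1 (When the effects are free).** *Under the conditions of Theorem 2, the integrated rate $(NT)^{-r/(2r+m)}$ is uniformly attainable for every $\gamma\in(0,\infty)$ if and only if*

$$
\max\{\omega_a,\omega_b\}\le\frac{m}{2r+m}.
$$

Indeed, (1) shows that the infimum of $\kappa$ over $\gamma$ is $1-\max\{\omega_a,\omega_b\}$, and that it is not attained unless both shares vanish. The condition therefore gives $\kappa>q$ for all $\gamma$. If it fails, then $\kappa<q$ for some $\gamma$.

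### 3.4 Scope of the results

**Remark 1 (Relation to AXW).** For $m=1$, $r=2$ and $N=T$, both growth restrictions of AXW hold, yet their panel VAR rate is not uniformly attainable when $\omega_b>0.9$. This does not contradict their Theorem 3. Their Assumption B.2 places almost-sure bounds on the design conditional on the aggregate path and on the unit effects. We impose no such bounds, and Theorem 2 shows that they cannot simply be dropped from a uniform version of their result.

**Remark 2 (The choice of loss).** The term $n^{-\kappa}$ concerns states that the economy can reach but the sample has not. It matters for responses under future aggregate conditions. For a fixed range of states, Theorem 1(a) applies.

**Remark 3 (Bounded shocks).** A Gaussian shock would let $\mu(y)\varepsilon_t$ act as a further Gaussian time effect, with a variance that depends on $\mu$. Boundedness keeps the shares separate from the unknown function.

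## 4. Fat-tailed time effects

With Gaussian time effects, an extreme firm in an ordinary period can partly stand in for an ordinary firm in an extreme period. This substitution fails when aggregate tails are heavier than idiosyncratic ones.

Drop Assumption A.3, so that $b_t$ in (4) need not be Gaussian. For a unit vector $w_0$, define $\Lambda(x)=-\log\mathbb P(w_0^\top b_t>x)$. Call the time effects *fat-tailed* if, for some $w_0$, the function $\Lambda$ is finite and

$$
\frac{\Lambda\big(x+K\sqrt{\Lambda(x)}\big)}{\Lambda(x)}\to1\quad\text{as }x\to\infty,\quad\text{for every }K>0. \tag{5}
$$

This holds if $\Lambda(x)$ is asymptotically proportional to $\log x$, or to $x^\beta$ with $0<\beta<2$. It covers the scalar example with Laplace time effects, or Student time effects with a finite mean, at any positive scale.

**Theorem 3 (The LP rate as a lower bound).** *Let Assumptions A.1 and A.2 hold, let the time effects be fat-tailed, and let $e_1^\top\Psi_h\neq0$. Then the displayed conclusion of Theorem 2 holds with $n^{-\kappa-\epsilon}$ replaced by $T^{-1-\epsilon}$.*

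Appendix B.3 contains the proof. The bound applies even at $h=0$, where no later aggregate shock enters the regression error. It has the order of AXW's bound for the panel LP, up to a subpolynomial factor. We do not prove a matching upper bound under (5).

## 5. Conclusion

The results give three answers to the question in the title.

1. On a fixed range of states, Gaussian unit and time effects do not change the rate, for any polynomial relation between $N$ and $T$.
2. Over the stationary distribution, they leave the rate unchanged for all panel shapes exactly when neither variance share exceeds $m/(2r+m)$. Formula (1) gives their cost in general.
3. Fat-tailed time effects rule out any polynomial improvement on the panel LP rate, even with correct dynamics.

We have not determined the subpolynomial factor when $\kappa\le q$. Adaptation to unknown smoothness and inference also remain open.

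## Appendix A. Upper bounds

### A.1 Assumptions

**Assumption A.1 (Sampling).** The roots of $\det A(\cdot)$ lie outside the unit circle. In addition:

- The $u_{it}$ are iid $N(0,\Sigma_u)$ with $\Sigma_u\succ0$.
- The $\varepsilon_t$ are iid and bounded, with mean zero and positive variance.
- $\alpha_i=\alpha_i^0+\alpha_i^1$, where the pairs $(\alpha_i^0,\alpha_i^1)$ are iid, $\alpha_i^0$ is centered Gaussian and $\alpha_i^1$ is bounded.
- $\lambda_t=\lambda_t^0+\lambda_t^1$. Here $\lambda_t^0=\sum_{l\ge0}\Phi_l\eta_{t-l}$, with $\sum_l\|\Phi_l\|<\infty$ and iid integrable vectors $\eta_t$. The term $\lambda_t^1$ is a fixed bounded function of $(\varepsilon_{t-l},\eta_{t-l})_{l\ge0}$.

The families $u$, $\varepsilon$, $\eta$ and $(\alpha^0,\alpha^1)$ are mutually independent.

**Assumption A.2 (Smoothness and panel dimensions).** We have $r\ge1$, $r>m/2$, $N,T\to\infty$ and $\log N/\log T\to\gamma\in(0,\infty)$. The class $\mathcal H$ consists of the maps $\mathbb R^m\to\mathbb R^m$ whose partial derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $M>0$, the highest ones being Hölder with exponent $r+1-\lceil r\rceil$ and constant $M$. The data are a causal stationary solution of (3) with $\mu\in\mathcal H$. That is, $y_{it}$ is a fixed function of $(\alpha^0_i,\alpha_i^1)$ and $(\varepsilon_{t-l},\eta_{t-l},u_{i,t-l})_{l\ge0}$.

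**Assumption A.3 (Gaussian time effects).** The $\eta_t$ are standard normal.

In (4), $a_i=A(1)^{-1}\alpha_i^0$ and $b_t=A(L)^{-1}\lambda_t^0$. All three assumptions are maintained in this appendix.

### A.2 Notation

Positive constants $c,C$ may change between occurrences and do not depend on $\mu$, $N$ or $T$. Stochastic orders are uniform in $\mu$, and factors $n^{o(1)}$ are deterministic.

Let $\mathcal W$ be generated by all unit effects and the whole path of $(\varepsilon,\eta)$. Let $\mathcal F_t$ be generated by all unit effects and by $(\varepsilon,\eta,u)$ through date $t$. Define $\mathcal G_t$ in the same way, but without the errors $u_{it}$ of date $t$. Then $\bar y_{it}=y_{it}-u_{it}$ is $\mathcal G_t$-measurable.

Write $|y|_\Sigma^2=y^\top\Sigma^{-1}y$. For $\xi=(\xi_a,\xi_b,\xi_v)\in\mathbb R^{3m}$, define the cost of a state by

$$
\mathcal C(y)=\min\Big\{|\xi|^2:\ \Sigma_a^{1/2}\xi_a+\Sigma_b^{1/2}\xi_b+\Sigma_v^{1/2}\xi_v=y,\ \ |\xi_a|^2\le2\log N,\ \ |\xi_b|^2\le2\log T\Big\}.
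$$

The *local sample size* is $\nu(y)=ne^{-\mathcal C(y)/2}$. The *parent* of $y$ is $y^*=\Sigma_b^{1/2}\xi_b$, evaluated at the minimizer. It is the approximate center of the cross section on the dates when $y$ is usually visited. Let $\kappa_n$ denote $\kappa$ with $\gamma$ replaced by $\log N/\log T$, so that $\kappa_n\to\kappa>0$.

For a centered Gaussian vector $w$ with covariance $\Omega$, put $w^\circ=(\Omega^{1/2})^+w$. This is standard normal on the range of $\Omega$, and

$$
\mathbb P(|w^\circ|\ge x)\le C(1+x)^Ce^{-x^2/2},\qquad x\ge0. \tag{A.1}
$$

Define

$$
\chi_{it}=1\big\{|a_i^\circ|\le\sqrt{2\log N}+1,\ |b_t^\circ|\le\sqrt{2\log T}+1\big\}.
$$

Let $B_n$ be a large constant multiple of $\sqrt{\log n}$. Let $\mathcal E$ be the event that $\chi_{it}=1$ and $|y_{it}|,|\bar y_{it}|\le B_n$ for all $i\le N$ and $|t|\le T$. By (A.1) and union bounds over units, dates and observations respectively, $\mathbb P(\mathcal E)\to1$.

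In a given round, put $U_{jt}=\tilde u_{jt}-\ell^{-1}\sum_{s\in I'}\tilde u_{js}$ and

$$
V_k(f)=\sum_{(k)}\varepsilon_t^2|\Delta f(X_{jt})|^2,\qquad Z_k(f)=\sum_{(k)}\varepsilon_t\Delta f(X_{jt})^\top U_{jt}.
$$

Differences of members of $\mathcal H$ lie in $2\mathcal H$. We write $f_D=\int_Df$ for the mean of $f$ over a unit cube $D$.

We use two classical facts.

**(F1)** For $\delta\le1$, the class $\{\Delta f:f\in2\mathcal H\}$ has a $\delta$-net in the supremum norm on $Q_k$ with log cardinality at most $C\delta^{-m/r}$. This is the Hölder entropy bound (van der Vaart and Wellner, 1996, Theorem 2.7.1), applied to each factor of $Q_k$.

**(F2)** The absolute correlation between square-integrable functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors (Kolmogorov and Rozanov, 1960). Consequently, for a stationary Gaussian process with absolutely summable autocovariances, the number of visits to a Borel set over any finite set of dates has variance at most $C$ times its mean.

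### A.3 Lemmas

The proofs are collected in Appendix A.5.

**Lemma A.1 (Geometry of the visited states).**

(a) $|y|_\Sigma^2\le\mathcal C(y)\le C|y|^2$. The function $\sqrt{\mathcal C}$ is $C$-Lipschitz, and $\mathcal C(sy)\le s^2\mathcal C(y)$ for $0\le s\le1$.

(b) $\min\{|y|_\Sigma^2:\nu(y)\le1\}=2\kappa_n\log n$. Moreover, $|y|^2_\Sigma\ge\kappa_n\min\{\mathcal C(y),2\log n\}$ for all $y$.

(c) $\mathcal C(y^*)\le(1-c)\,\mathcal C(y)$.

**Lemma A.2 (Stationary density and visit probabilities).**

(a) $F_y$ has a density $f_y$ satisfying $\big|\log f_y(x)+|x|_\Sigma^2/2\big|\le C(1+|x|)$.

(b) For every $x$, $\ n\,\mathbb P(\chi_{it}=1,\ |y_{it}-x|\le\sqrt m)\le e^{C(1+|x|)}\nu(x)$.

**Lemma A.3 (Comparing a state with its parent).** Suppose $\nu=\nu(x)\ge e^{\sqrt{\log n}}$, and let $Q_k$ contain $(x,x^*)$. With probability at least $1-Ce^{-c\sqrt{\log n}}$, every $f\in2\mathcal H$ satisfies

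$$
\int_{Q_k}|\Delta f|^2\le e^{C(1+|x|)}\Big\{\frac{V_k(f)}\nu+\Big(1+\frac{n_k}\nu\Big)\nu^{-q}\Big\}.
$$

**Lemma A.4 (Idiosyncratic noise).**

$$
\sup_{k:\,n_k\ge1}\ \sup_{f\in2\mathcal H}\ \frac{8Z_k(f)-V_k(f)}{(1+|k|)\,n_k^{1-q}}=O_p(1).
$$

**Lemma A.5 (One round).** For a sufficiently large constant $C_1$, define

$$
G(f)=\sup_{z\in\mathbb Z^m}\ e^{-C_1(1+|z|)}\,\nu(z)^q\int_{D_z}|f-f_{D_0}|^2 .
$$

Suppose $G(\bar\mu-\mu)=O_p(\Gamma)$ for a deterministic sequence $\Gamma\ge1$. Then

$$
\|\hat{\mathsf A}-\mathsf A\|^2=O_p\big(n^{-1}+n^{-q+o(1)}\Gamma/T\big),\qquad G(\hat\mu-\mu)=O_p\big(1+n^{o(1)}\Gamma/T\big).
$$

### A.4 Proof of Theorem 1

Initially $G(-\mu)\le Cn^q$. Since $T=n^{1/(1+\gamma)+o(1)}$ and $J>q(1+\gamma)$, we have $n^{q+o(1)}/T^J\to0$. Applying Lemma A.5 $J$ times, the final estimates satisfy

$$
G(f)=O_p(1)\quad\text{for }f=\hat\mu-\mu,\qquad \|\hat{\mathsf A}-\mathsf A\|^2=O_p(n^{-q}).
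$$

The matrix $\Psi_h$ is a polynomial in $\mathsf A$, and $\hat\mu$ is bounded. Hence $\hat\theta_h-\theta_h=e_1^\top\Psi_h\Delta f+O_p(n^{-q/2})$ uniformly over states. It remains to bound $\int|f-f_{D_0}|^2dF_y$ over $S$ or over $\mathbb R^m$.

A bounded set meets finitely many cubes $D_z$. For these, $\nu(z)\ge cn$ and the density is bounded. This proves (a).

For (b), take $0<q'\le q$ with $q'<\kappa$. Lemma A.1(b) gives

$$
\min\{1,\nu(z)^{-q}\}\le\min\{1,\nu(z)^{-q'}\}\le n^{-q'}\exp\Big(\frac{q'|z|^2_\Sigma}{2\kappa_n}\Big).
$$

Using the boundedness of $f$ and Lemma A.2(a),

$$
\int|f-f_{D_0}|^2dF_y\le O_p(1)\,n^{-q'}\sum_z\exp\Big\{C|z|-\Big(1-\frac{q'}{\kappa_n}\Big)\frac{|z|_\Sigma^2}2\Big\}=O_p(n^{-q'}).
$$

Choose $q'=q$ if $\kappa>q$. Otherwise choose $q'$ arbitrarily close to $\kappa$. ∎

### A.5 Proofs of the lemmas

**Proof of Lemma A.1.** (a) Without the two inequality constraints, the minimum is $|y|_\Sigma^2$. Because $\Sigma_v\succeq\Sigma_u\succ0$, a change in $y$ can be absorbed in $\xi_v$. This gives the Lipschitz property and, as $\mathcal C(0)=0$, the upper bound. Multiplying a feasible $\xi$ by $s$ gives the last inequality.

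(b) In this proof let $\sin^2\phi=\log N/\log n$. The set $\mathcal K=\{\mathcal C\le2\log n\}$ is a linear image of a compact convex set. By (a), $\{\nu\le1\}$ is the closure of its complement. The smallest value of $|y|_\Sigma$ on $\{\nu\le1\}$ is therefore the inradius of $\mathcal K$, which is the minimum of its support function over $w^\top\Sigma w=1$.

For such $w$, put $\sigma_a=(w^\top\Sigma_aw)^{1/2}$ and define $\sigma_b,\sigma_v$ likewise. Then $\sigma=(\sigma_a,\sigma_b,\sigma_v)$ is a unit vector. The support function at $w$ is $\sqrt{2\log n}$ times

$$
\max\{\sigma^\top x:\ x\in\mathbb R_+^3,\ |x|\le1,\ x_a\le\sin\phi,\ x_b\le\cos\phi\}.
$$

If $\sigma$ is feasible, this maximum is one. Otherwise $\sigma$ violates exactly one of the last two constraints. Suppose $\sigma_b>\cos\phi$. By Cauchy–Schwarz,

$$
\sigma^\top x\le\sigma_bx_b+\sqrt{1-\sigma_b^2}\sqrt{1-x_b^2},
$$

and the right side increases in $x_b$ on $[0,\sigma_b]$. Equality is feasible at $x_b=\cos\phi$, since $(x_a,x_v)$ then has length $\sin\phi$. The maximum is thus $\cos(\phi-\arccos\sigma_b)$. If $\sigma_a>\sin\phi$, the same argument gives $\cos(\arcsin\sigma_a-\phi)$. The largest values of $\sigma_a^2$ and $\sigma_b^2$ are $\omega_a$ and $\omega_b$, so the minimum over $w$ is $\sqrt{\kappa_n}$.

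This proves the first assertion, and the second when $\mathcal C(y)\ge2\log n$. If $0<\mathcal C(y)<2\log n$, choose $s<1$ with $\mathcal C(y/s)=2\log n$. Then $|y|_\Sigma^2\ge 2s^2\kappa_n\log n\ge\kappa_n\mathcal C(y)$.

(c) At the minimizer, replace $(\xi_b,\xi_v)$ by $\big((1-s)\xi_b,\ \xi_v+s\Sigma_v^{-1/2}\Sigma_b^{1/2}\xi_b\big)$. This is feasible for $0\le s\le1$. The derivative of the objective at $s=0$ is nonnegative, which gives $|\xi_b|\le C|\xi_v|$. Since $(0,\xi_b,0)$ is feasible for $y^*$,

$$
\mathcal C(y^*)\le|\xi_b|^2\le\frac{C^2}{1+C^2}\,\mathcal C(y). \qquad∎
$$

**Proof of Lemma A.2.** (a) Put $w=a_i+b_t+v_{it}-u_{it}$. Let $\varphi_u$ and $\varphi_\Sigma$ be the $N(0,\Sigma_u)$ and $N(0,\Sigma)$ densities. The pair $(w,\varrho_{it})$ is independent of $u_{it}$, so $f_y(x)=\mathbb E\varphi_u(x-w-\varrho_{it})$. Removing the bounded term $\varrho_{it}$ changes the logarithm of the integrand by at most $C(1+|x-w|)$. Hence $f_y(x)$ lies between the two quantities

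$$
\varphi_\Sigma(x)\,\mathbb E\big[e^{\pm C(1+|u_{it}|)}\,\big|\,w+u_{it}=x\big].
$$

The conditional law of $u_{it}$ is Gaussian, with mean linear in $x$ and fixed covariance. Both conditional expectations therefore lie between $e^{-C(1+|x|)}$ and $e^{C(1+|x|)}$ for a larger $C$.

(b) On the stated event, shorten $a_i^\circ$ and $b_t^\circ$ by at most one to meet the constraints defining $\mathcal C$. A bounded adjustment of $v_{it}^\circ$ then produces a vector that is feasible for $x$. Thus $|(a_i^\circ,b_t^\circ,v_{it}^\circ)|\ge\sqrt{\mathcal C(x)}-C$. Apply (A.1) and $\sqrt{\mathcal C(x)}\le C|x|$. ∎

**Proof of Lemma A.3.** Let $\xi$ be the minimizer for $x$. Write $v_{it}=v_{it}^-+u_{it}$, where $v^-_{it}$ has covariance $\Sigma_-=\Sigma_v-\Sigma_u$. Put $\xi_-=\Sigma_-^{1/2}\Sigma_v^{-1/2}\xi_v$ and $\xi_u=\Sigma_u^{1/2}\Sigma_v^{-1/2}\xi_v$. Then

$$
\Sigma_-^{1/2}\xi_-+\Sigma_u^{1/2}\xi_u=\Sigma_v^{1/2}\xi_v,\qquad |\xi_-|^2+|\xi_u|^2=|\xi_v|^2 .
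$$

For $\zeta$ in the range of its covariance, call a Gaussian vector $w$ *near* $\zeta$ if $|w^\circ-\zeta|\le2$. This ball contains a ball of radius $\frac12$ whose points have norm at most $\max\{|\zeta|-1,\frac12\}$. Its probability is therefore at least $c\exp(-|\zeta|^2/2+|\zeta|)$. The vectors $\xi_a,\xi_b,\xi_-$ lie in the required ranges, the first two by minimality.

Fix $c_0>0$ with $\mathbb P(|\varepsilon_t|\ge c_0)>0$, and make three selections.

- Select pair $j$ if $a_{2j-1}$ is near $\xi_a$ and $a_{2j}$ is near $0$.
- Select date $t\in I$ if $b_{t-1}$ is near $\xi_b$ and $|\varepsilon_t|\ge c_0$.
- Select observation $(j,t)$ if its pair and date are selected, $v^-_{2j-1,t-1}$ is near $\xi_-$, and $v^-_{2j,t-1}$ is near $0$.

The first two counts have means at least $cNe^{-|\xi_a|^2/2+|\xi_a|}$ and $cTe^{-|\xi_b|^2/2+|\xi_b|}$. Both are at least $ce^{c\sqrt{\log n}}$, by the constraints on $\xi$ and the concavity of $s-s^2/2$. By independence and (F2), each count has variance at most $C$ times its mean. For the third count this holds conditionally on $\mathcal W$.

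When the first two counts exceed half their means, the conditional mean of the third is at least

$$
cn\,e^{-(|\xi_a|^2+|\xi_b|^2+|\xi_-|^2)/2}=c\,\nu\,e^{|\xi_u|^2/2}.
$$

Three applications of Chebyshev's inequality show that at least $c\nu e^{|\xi_u|^2/2}$ observations are selected, except with probability $Ce^{-c\sqrt{\log n}}$.

Let $\mathbb E_t$ denote expectation given $\mathcal W$ and the errors $u$ through date $t-2$. Under this conditioning the $X_{jt}$ are independent across $j$ and Gaussian with covariance $I_2\otimes\Sigma_u$. For a selected observation, the mean is within $C$ of $(x-\Sigma_u^{1/2}\xi_u,\,x^*)$. The density on $Q_k$ is then at least $e^{-C(1+|x|)-|\xi_u|^2/2}$. On the event just described, for all $f$,

$$
\bar V(f):=\sum_j\sum_{t\in I}\mathbb E_t\big[\varepsilon_t^2|\Delta f(X_{jt})|^21\{X_{jt}\in Q_k\}\big]\ge e^{-C(1+|x|)}\,\nu\int_{Q_k}|\Delta f|^2. \tag{A.2}
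$$

The summands of $V_k(f)$ lie in $[0,B]$ for a constant $B$. Since $e^{-s}\le1-s/2$ on $[0,1]$, successive conditioning gives

$$
\mathbb E\exp\big\{(\bar V(f)/2-V_k(f))/B\big\}\le1 .
$$

Take a net of radius $\nu^{-q/2}$. By (F1) its log cardinality is at most $C\nu^{1-q}$. Except with probability $e^{-\nu^{1-q}}$, every net element $f_0$ satisfies $\bar V(f_0)\le2V_k(f_0)+C\nu^{1-q}$. For the element nearest to $f$,

$$
V_k(f_0)\le2V_k(f)+Cn_k\nu^{-q},\qquad \int_{Q_k}|\Delta f|^2\le2\int_{Q_k}|\Delta f_0|^2+2\nu^{-q}.
$$

Combine these inequalities with (A.2) for $f_0$. ∎

**Proof of Lemma A.4.** This is a martingale form of the offset chaining bound of Liang, Rakhlin and Sridharan (2015). For bounded $f$ and real $\tau$,

$$
\mathbb E\exp\big\{\tau Z_k(f)-2\|\Sigma_u\|\tau^2V_k(f)\big\}\le1. \tag{A.3}
$$

To see this, first condition on $\mathcal F_{\max I}$. The forward means contribute a centered Gaussian variable to $Z_k(f)$. By Cauchy–Schwarz over the $\ell$ dates of each pair, its variance is at most $2\|\Sigma_u\|V_k(f)$. The rest of $Z_k(f)$ is a martingale with increments that are Gaussian given $\mathcal G_t$, and its predictable variation has the same bound.

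From (A.3), for $s>0$ and integers $l\ge1$,

$$
\mathbb P\Big(Z_k(f)>\tfrac1{16}V_k(f)+Cs\Big)\le e^{-s},\qquad 
\mathbb P\Big(n_k=l,\ Z_k(f)>C\sup_{Q_k}|\Delta f|\sqrt{ls}\Big)\le e^{-s}.
$$

Fix $k$ and $l$. For $i\ge0$, let $f_i$ approximate $f$ in a net of radius $2^{-i}l^{-q/2}$. Put $s_i=C2^{im/r}l^{1-q}+i+s$. Apply the first inequality to each possible $f_0$ at level $s_0$, and the second to each possible $f_i-f_{i-1}$ at level $s_i$. By (F1), outside an event of probability $Ce^{-s}$, the following holds on $\{n_k=l\}$ for all $f\in2\mathcal H$:

$$
Z_k(f)\le\tfrac1{16}V_k(f_0)+Cs_0+C\sum_{i\ge1}2^{-i}\sqrt{l^{1-q}s_i}\le\tfrac18V_k(f)+C(l^{1-q}+s).
$$

The last step uses $r>m/2$ and $V_k(f_0)\le2V_k(f)+Cl^{1-q}$. Set $s=s'+|k|+l^{1-q}$ and sum over $k$ and $l$. The total exceptional probability is at most $Ce^{-s'}$. ∎

**Proof of Lemma A.5.** Let $g$ be $\bar\mu-\mu$ minus its mean over $D_0$. The value $G(g)$ is known at the end of the previous round. We may therefore work on the event $G(g)\le K\Gamma$ for an arbitrarily large fixed $K$, replacing $g$ by zero elsewhere.

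*Step 1: the previous error at new observations.* For dates $t$ after the previous round, set

$$
\iota_{it}=\chi_{it}1\{|\bar y_{it}|\le B_n\},\qquad g_{it}=\iota_{it}1\{|y_{it}|\le B_n\}\,g(y_{it}).
$$

On $\mathcal E$ we have $g_{it}=g(y_{it})$. Let $\mathcal Z$ index the cubes that meet the ball of radius $B_n$. There are $n^{o(1)}$ of them. When $\iota_{it}=1$, the density of $y_{it}$ given $\mathcal G_t$ varies over each such cube by a factor of at most $e^{CB_n}=n^{o(1)}$. Therefore

$$
\mathbb E\big[|g_{it}|^2\,\big|\,\mathcal G_t\big]\le n^{o(1)}\Gamma w_{it},\qquad 
w_{it}=\iota_{it}\sum_{z\in\mathcal Z}\mathbb P(y_{it}\in D_z\mid\mathcal G_t)\,\nu(z)^{-q}. \tag{A.4}
$$

Jensen's inequality and Lemma A.2(b) give

$$
\mathbb Ew_{it}^{1/q}\le\sum_{z\in\mathcal Z}\frac{\mathbb P(\chi_{it}=1,\ y_{it}\in D_z)}{\nu(z)}\le n^{-1+o(1)}. \tag{A.5}
$$

In particular, $\mathbb E|g_{it}|^2\le n^{-q+o(1)}\Gamma$.

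*Step 2: lag coefficients.* Let $\operatorname{avg}$ denote the average over $j$ and $t\in I$. Put $d_{jt}=\tilde Y_{jt}-\tilde Y_{j,t-1}$ and $e_{jt}=\tilde u_{jt}-\varepsilon_t\Delta g(X_{jt})$. The estimating equation is

$$
(\hat{\mathsf A}-\mathsf A)H=\operatorname{avg}\,(e_{j,t+1}-e_{jt})\tilde Y_{j,t-1}^\top,\qquad H=\operatorname{avg}\,d_{jt}\tilde Y_{j,t-1}^\top .
$$

Telescoping gives $H+H^\top=-\operatorname{avg}d_{jt}d_{jt}^\top+O_p(1/T)$.

Condition on the path of $(\varepsilon,\eta)$. The pairs are then independent, and $d_{jt}$ has uniformly bounded fourth moments because $b_t$ cancels. Hence $\operatorname{avg}d_{jt}d_{jt}^\top$ is within $O_p(N^{-1/2})$ of its conditional mean. Given also the unit effects and the earlier errors, $d_{jt}$ is a triangular transformation of $(\tilde u_{jt},\dots,\tilde u_{j,t-p+1})$ with unit Jacobian. Its density is therefore uniformly bounded.

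For a unit vector $w$ and positive $R,\delta$, the conditional probability of $|w^\top d_{jt}|\le\delta$ is thus at most $C/R^2+CR^{mp-1}\delta$. This is below $\frac12$ for suitable constants $R,\delta$, so the conditional mean of $d_{jt}d_{jt}^\top$ is at least $cI_{mp}$. It follows that $H$ is invertible with probability tending to one, and $\|H^{-1}\|=O_p(1)$.

On the right side, the two terms in $\tilde u$ are martingale averages of order $O_p(n^{-1/2})$. On $\mathcal E$, each of the other two has the form $n^{-1}\sum_t\varepsilon_tS_t$, where $S_t$ is $\mathcal F_{t-1}$-measurable and

$$
\|S_t\|^2\le CNB_n^2\sum_i|g_{i,t-1}|^2 .
$$

Here $S_t$ is defined by replacing $g(y_{i,t-1})$ with $g_{i,t-1}$ and truncating the lags at $CB_n$. By orthogonality across dates and Step 1, each of these terms has second moment at most $n^{-2}N\,n^{1-q+o(1)}\Gamma=n^{-q+o(1)}\Gamma/T$. This proves the first claim.

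*Step 3: unit effects.* Substitution gives $W_{jt}=\varepsilon_t\Delta\mu(X_{jt})+U_{jt}+\beta_{jt}$, where

$$
\beta_{jt}=\zeta_j+(\mathsf A-\hat{\mathsf A})\Big(\tilde Y_{j,t-1}-\ell^{-1}\sum_{s\in I'}\tilde Y_{j,s-1}\Big),\qquad 
\zeta_j=\ell^{-1}\sum_{s\in I'}\varepsilon_s\Delta g(X_{js}).
$$

Replace $g(y_{i,s-1})$ by $g_{i,s-1}$ in $\zeta_j$, which changes nothing on $\mathcal E$. Let $\psi_j$ be the expectation, given $\mathcal F_{\max I}$, of the average of $w_{i,s-1}$ over $s\in I'$ and the two units of pair $j$. Because of the gap between blocks, $\mathcal F_{\max I}\subset\mathcal G_{s-1}$ for $s\in I'$. Martingale orthogonality and (A.4) give

$$
\mathbb E\big[|\zeta_j|^2\,\big|\,\mathcal F_{\max I}\big]\le n^{o(1)}\Gamma\psi_j/T .
$$

The cube memberships and weights are $\mathcal F_{\max I}$-measurable. By Hölder's inequality, for every occupied cube,

$$
n_k^{q-1}\sum_{(k)}\psi_j\le\Big(\ell\sum_j\psi_j^{1/q}\Big)^q .
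$$

The right side has expectation at most $n^{o(1)}$, by Jensen's inequality and (A.5). Summing with weights $e^{-|k|}$ gives $\sum_k\pi_k\sum_{(k)}|\zeta_j|^2=O_p(n^{o(1)}\Gamma/T)$.

For the other part of $\beta_{jt}$, use Step 2, the bound $\sum_k\pi_kn_k\le Cn^q$, and the bound $CB_n$ on the lags on $\mathcal E$. Since $q<1$, we obtain

$$
\sum_k\pi_k\sum_{(k)}|\beta_{jt}|^2=O_p\big(1+n^{o(1)}\Gamma/T\big). \tag{A.6}
$$

*Step 4: the least-squares fit.* Put $f=\hat\mu-\mu$ and $\mathcal V=\sum_k\pi_kV_k(f)$. Comparing the criterion at $\hat\mu$ and $\mu$ gives

$$
\mathcal V\le2\sum_k\pi_kZ_k(f)+2\sum_k\pi_k\sum_{(k)}\varepsilon_t\beta_{jt}^\top\Delta f(X_{jt}).
$$

By Lemma A.4, the first term is at most $\mathcal V/4+O_p(1)\sum_ke^{-|k|}(1+|k|)$. The second is at most $\mathcal V/4$ plus four times the left side of (A.6). Hence

$$
\mathcal V=O_p\big(1+n^{o(1)}\Gamma/T\big),\qquad V_k(f)\le\mathcal V\,e^{|k|}n_k^{1-q}\ \text{ for all }k. \tag{A.7}
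$$

*Step 5: linking states to the origin.* If $\nu(z)<e^{\sqrt{\log n}}$, then $|z|\ge c\sqrt{\log n}$ by Lemma A.1(a). Since $f$ is bounded, $\nu(z)^q\int_{D_z}|f-f_{D_0}|^2\le e^{C(1+|z|)}$ for such $z$.

Every other $z$ has $|z|\le C\sqrt{\log n}$. Define $x_0=z$ and $x_{i+1}=x_i^*$, and stop at the first $i\ge1$ with $x_i\in D_0$. By Lemma A.1, this deterministic chain has at most $C\log(2+|z|)$ links, and its points satisfy $|x_i|\le C|z|$ and $\nu(x_i)\ge\nu(z)$. The number of links over all chains is at most a power of $\log n$. With probability tending to one, the conclusion of Lemma A.3 thus holds at all of them.

For $k=(z_1,z_2)$, Lemma A.2(b) gives $\mathbb E[n_k1_{\mathcal E}]\le e^{C(1+|z_1|)}\nu(z_1)$. Divide by the right side, sum with weights $e^{-|k|}$, and apply Markov's inequality. Together with the Lipschitz property in Lemma A.1(a), this gives

$$
n_k\le O_p(1)\,e^{C(1+|k|)}\nu(x)
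$$

simultaneously for all $k$ and all $x\in D_{z_1}$. Insert this bound and (A.7) into Lemma A.3. The cube $Q_k$ containing any link $(x_i,x_{i+1})$ of the chain from $z$ satisfies

$$
\int_{Q_k}|\Delta f|^2\le O_p(1)\,(1+\mathcal V)\,e^{C(1+|z|)}\nu(z)^{-q},
$$

with one $O_p(1)$ factor common to all links and chains.

Finally, for unit cubes $D$ and $D'$,

$$
\int_{D\times D'}|\Delta f|^2=\int_D|f-f_D|^2+\int_{D'}|f-f_{D'}|^2+|f_D-f_{D'}|^2 .
$$

Thus $\|f-f_{D_0}\|_{L^2(D_z)}$ is at most twice the sum of $\|\Delta f\|_{L^2(Q_k)}$ along the chain. The constants in the exponents of this step do not depend on $C_1$ or $K$. For $C_1$ large enough we conclude that $G(f)\le O_p(1)(1+\mathcal V)$, and (A.7) completes the proof. ∎

## Appendix B. Lower bounds

We reveal $\mathcal W$ to the estimator. Its law does not depend on $\mu$. Let $P_\mu^{\mathcal W}$ denote the conditional law of the panel, and put $w_h=\Psi_h^\top e_1\ne0$.

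We use two standard bounds, for a fixed distance between targets (Tsybakov, 2009, Theorems 2.2 and 2.5).

- *Le Cam.* Suppose two targets are at least $2s$ apart and their laws have total variation distance $\tau$. Then every estimator has error at least $s$ with probability at least $(1-\tau)/2$ under one of the laws.
- *Fano.* Suppose $K+1\ge3$ targets are pairwise at least $2s$ apart, and each law has Kullback–Leibler divergence at most $\frac1{16}\log K$ from the first. Then every estimator has error at least $s$ under one of the laws, with probability bounded below by an absolute constant.

### B.1 An information bound

**Lemma B.1 (Divergence of stationary panels).** Under Assumption A.1, every $\mu\in\mathcal H$ with a sufficiently small Lipschitz constant belongs to $\mathcal H_0$. For these functions and some $\rho_0<1$,

$$
\mathrm{KL}\big(P_\mu^{\mathcal W}\,\big\|\,P_0^{\mathcal W}\big)\le C\sum_{i\le N}\sum_{t\le T}\rho_0^{\max\{-t,0\}}\,\mathbb E_\mu\big[|\mu(y_{it})|^2\,\big|\,\mathcal W\big].
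$$

*Proof.* Let $y^0$ be the stationary solution with $\mu=0$ and the same innovations. Stationary solutions of (3) satisfy

$$
y_{it}-y_{it}^0=\sum_{l\ge0}\Psi_l\,\mu(y_{i,t-l-1})\,\varepsilon_{t-l},\qquad \|\Psi_l\|\le C\rho_0^l. \tag{B.1}
$$

For a small Lipschitz constant, the right side is a contraction in $y_i-y_i^0$ on the space of bounded sequences. Iteration from zero yields a unique solution, which is causal and stationary.

Units are independent given $\mathcal W$, so their divergences add. For unit $i$, also reveal $(u_{is})_{s\le-p}$. This has the same law in both models, and revealing it cannot decrease the divergence. From date $1-p$ onward, both models have Gaussian transitions with covariance $\Sigma_u$. At a common observed history, their means at date $t$ differ by

$$
\mu(y_{i,t-1})\varepsilon_t+\sum_{1\le l\le p:\ t-l\le-p}A_l\,(y_{i,t-l}-y^0_{i,t-l}).
$$

The sum is empty for $t\ge1$. The chain rule bounds the divergence by $C$ times the sum of the expected squares of these differences. Apply Cauchy–Schwarz to (B.1) for the remaining terms. ∎

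### B.2 Proof of Theorem 2

*The bound $n^{-q}$.* Fix disjoint closed cubes $S_1,S_2$, chosen inside $S$ for the restricted loss. The density $f_y(x)=\mathbb E\varphi_u(x-\bar y_{it})$ is bounded below on them uniformly in $\mu$, because $\bar y_{it}$ is uniformly tight. The loss therefore dominates a constant times squared Lebesgue distance on $S_1\times S_2$.

Let $\delta=n^{-1/(2r+m)}$, and let $\psi\ne0$ be a smooth function supported in the unit ball. Place $K_0\asymp\delta^{-m}$ disjoint balls of radius $\delta$ in $S_1$, with centers $y_l$. For $\sigma\in\{0,1\}^{K_0}$, set

$$
\mu_\sigma(y)=c_0\,w_h\,\delta^r\sum_l\sigma_l\,\psi\big((y-y_l)/\delta\big).
$$

Since $r\ge1$, Lemma B.1 applies to these functions when $c_0$ is small. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides the zero vector and at least $2^{K_0/8}$ others with pairwise Hamming distance at least $K_0/8$. Their responses have squared distance at least $cc_0^2\delta^{2r}=cc_0^2n^{-q}$. Their divergences from $\mu=0$ are at most $Cc_0^2n\delta^{2r}\le Cc_0^2K_0$. Fano's bound applies for small $c_0$. This argument does not use Assumption A.3.

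*The bound $n^{-\kappa-\epsilon}$.* Let $x_0$ attain the minimum in Lemma A.1(b). Fix $\epsilon'>0$ and put $x=(1+\epsilon')x_0$. Lemma A.1 gives

$$
\nu(x)\le n^{-2\epsilon'},\qquad |x|_\Sigma^2=2(1+\epsilon')^2\kappa_n\log n .
$$

Compare $\mu=0$ with $\mu_1(y)=c_0w_h\psi(y-x)$. Let $\mathcal E_0\in\mathcal W$ be the event that $\chi_{it}=1$ for all $i\le N$ and $|t|\le T$. By Lemmas B.1 and A.2(b),

$$
\mathbb E\big[1_{\mathcal E_0}\mathrm{KL}(P_{\mu_1}^{\mathcal W}\,\|\,P_0^{\mathcal W})\big]\le e^{C(1+|x|)}\nu(x)+CN\rho_0^T\to0 .
$$

Since $\mathbb P(\mathcal E_0)\to1$, Pinsker's inequality, applied conditionally on $\mathcal W$, shows that the total variation distance tends to zero.

By Lemma A.2(a), both stationary densities are at least $n^{-(1+\epsilon')^2\kappa-o(1)}$ on the unit ball around $x$, and at least $c$ on $D_0$. On the product of these two sets, the responses differ by a fixed positive amount in Lebesgue $L^2$ distance. Apply Le Cam's bound with $\epsilon'$ so small that $(1+\epsilon')^2\kappa<\kappa+\epsilon$.

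For each $(N,T)$, use whichever of the two constructions gives the larger bound. ∎

### B.3 Proof of Theorem 3

The bound $n^{-q}$ was proved above without Assumption A.3. For the other term, put

$$
x_T=\inf\big\{x:\Lambda(x)\ge\log T+\sqrt{\log T}\big\}.
$$

Then $x_T\to\infty$, and right continuity gives $\Lambda(x_T-1)<\log T+\sqrt{\log T}\le\Lambda(x_T)$. Applying (5) at $x_T-1$ shows that $\Lambda(x_T)\sim\log T$. Applying it at $x_T$ then gives

$$
\Lambda\big(x_T+K\sqrt{\log T}\big)\sim\log T\qquad\text{for every }K>0. \tag{B.2}
$$

Let $\psi_1$ be a smooth step function equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Compare $\mu=0$ with

$$
\mu_1(y)=c_0\,w_h\,\psi_1\big(w_0^\top y-x_T-K\sqrt{\log T}\big),
$$

where $c_0$ is small enough for Lemma B.1.

The event that $w_0^\top b_t\le x_T$ for all $|t|\le T$ belongs to $\mathcal W$ and has probability at least $1-3e^{-\sqrt{\log T}}$. On it, for $|t|\le T$, the inequality $\mu_1(y_{it})\ne0$ requires $w_0^\top(a_i+v_{it})>K\sqrt{\log T}-C$. For large fixed $K$, this Gaussian event has probability $o(1/n)$. Lemma B.1 and Pinsker's inequality again show that the total variation distance tends to zero.

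The variable $a_i+v_{it}-u_{it}$ is independent of $b_t$, and $\varrho_{it}$ is bounded. Under either model, therefore,

$$
f_y(y)=\mathbb E\varphi_u(y-\bar y_{it})\ge c\,\mathbb P(|b_t-y|\le1).
$$

Integrate this common lower bound over the half-space $w_0^\top y\ge x_T+K\sqrt{\log T}+1$. By Fubini's theorem and (B.2), its mass there is at least

$$
c\,\mathbb P\big(w_0^\top b_t>x_T+K\sqrt{\log T}+2\big)=T^{-1-o(1)}.
$$

Both densities are also bounded below on $D_0$. On the product of the half-space and $D_0$, the responses differ by the constant $c_0|w_h|^2$. They are thus at squared distance at least $T^{-1-o(1)}$ in a norm that both losses dominate. Le Cam's bound completes the proof. ∎
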